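\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathcal C}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Optimal stability and a counterexample for determining a random source in a stochastic degenerate parabolic equation from the law of the terminal state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much of the amplitude $h(t)$ in the equation $\dd y-(x^\alpha y_x)_x\dd t=hr\,\dd B(t)$, $0<\alpha<2$, can be recovered from the law of the single state $y(\cdot,T)$. First, let the known profile $r$ be deterministic, Lipschitz, independent of time and nonzero at $x=1$. Then the covariance of $y(\cdot,T)$ determines $\E|h|^2$. For deterministic, uniformly positive amplitudes in a ball of $H^m(0,T)$, we find the $L^2$ modulus of continuity up to constant factors. It is $|\log\delta|^{-m}$ for every $\alpha\neq\frac43$. For $\alpha=\frac43$ it is larger by an explicit unbounded factor, which involves the Landau--Ramanujan constant. The lower bounds also hold in total variation, and we obtain the minimax rates for independent samples. Second, we construct smooth time-dependent profiles, arbitrarily close to $1$, for which different smooth positive amplitudes produce the same terminal law.

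\vskip 0.3cm
{\bf AMS Subject Classifications:} 35R30, 35K65, 60H15, 62G20

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, inverse random source problem, optimal stability, M\"untz theorem, non-uniqueness.
\end{abstract}

\section{Introduction}

Let $\{B(t)\}_{t\geq0}$ be a real standard Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\geq 0}$. Put $I=(0,1)$ and $Q_T=I\times(0,T)$. For $\alpha\in(0,2)$ and $y_0\in L^2(I)$, we consider
\begin{align}\label{1.1}\left\{
\begin{array}{ll}
\dd y-(x^\alpha y_x)_x\dd t=h(t)r(x,t)\dd B(t),&(x,t)\in Q_T,\\
y(1,t)=0,&t\in(0,T),\\
y(0,t)=0\ \ {\rm if}\ \alpha<1,\qquad (x^\alpha y_x)(0,t)=0\ \ {\rm if}\ \alpha\geq1,&t\in(0,T),\\
y(x,0)=y_0(x),&x\in I.
\end{array}\right.
\end{align}
The profile $r$ is known, and the amplitude $h$ is unknown.

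Let $\omega\Subset I$ be a nonempty open interval. For profiles that are bounded in $W^{1,\infty}(I)$ and satisfy $|r|\geq r_0>0$, Wu, Chen and Wang \cite[Theorem 5.1]{WCW} obtained the Lipschitz estimate
\begin{align}\label{1.2}
\E\int_0^T|h_1-h_2|^2\dd t\leq C\,\E\int_0^T\!\!\int_\omega|y_1-y_2|^2\dd x\dd t+C\,\E\int_I|y_1-y_2|^2(x,T)\dd x,
\end{align}
where $y_i$ corresponds to $h_i$. The data in (\ref{1.2}) cover the whole time interval, and the two solutions are compared along the same Brownian path. Our objective is to find out exactly how much stability is left when both advantages are given up. This leads to the following problem.

\vspace{2mm}
{\noindent\bf Inverse random source problem with terminal law.} Determine $\E|h(t)|^2$, $0<t<T$, from the law of $y(\cdot,T)$, or only from its covariance operator $\Cov_h$.

\vspace{2mm}
{\noindent\bf Remark 1.1.} These are the data provided by repeated experiments in which the noise is not recorded and the system is inspected once, at time $T$. They do not see the sign of a deterministic amplitude, so our stability results concern positive amplitudes.

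\vspace{2mm}
Carleman estimates have been the main tool for stochastic parabolic inverse problems with pathwise data; see \cite{Lu,WCW} and the survey \cite{LW}. As for statistical data, Niu, Helin and Zhang \cite{NHZ} used covariances between the modes of the terminal state to recover the spatial profile of a random source. A spatial profile was recovered from boundary statistics in \cite{GLWX}. Wang, Yang and Zhang \cite{WYZ} proved uniqueness for a time-dependent strength in stochastic heat and wave equations, using the boundary flux as a function of time. We do not know of an earlier result that recovers a general time-dependent strength in (\ref{1.1}) from the law at one instant.

For a deterministic source $h(t)r(x)\dd t$, such a recovery is governed by the M\"untz condition $\sum1/\lambda_j=\infty$ on the eigenvalues excited by $r$; see Cheng, Lu and Yamamoto \cite{CLY}. That condition fails here, since $\lambda_j$ grows like $j^2$. However, the exponents in the covariance are the sums $\lambda_j+\lambda_k$. It is an old observation that sums of squares can satisfy the M\"untz condition although squares do not; compare Newman's problem on products of M\"untz polynomials \cite{BE}. In our setting one has to know how often sums of two squared Bessel zeros nearly coincide.

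In this paper, we first assume that
\begin{align}\label{H}
r=r(x)\in W^{1,\infty}(I)\ \hbox{is deterministic and}\ r(1)\neq0,
\end{align}
and show that $\Cov_h$ determines $\E|h|^2$. For stability, we fix an integer $m\geq1$ and constants $0<h_0<M/\sqrt T$, and use the class of deterministic amplitudes
\begin{align*}
\A=\{h\in H^m(0,T)\ |\ \|h\|_{H^m(0,T)}\leq M,\ h\geq h_0\}.
\end{align*}
Theorems 4.1 and 5.1 give, as $\delta\to0$,
\begin{align}\label{1.4}
\sup\big\{\|h_1-h_2\|_{L^2(0,T)}\ \big|\ h_1,h_2\in\A,\ \|\Cov_{h_1}-\Cov_{h_2}\|\leq\delta\big\}\asymp\Psi\big(\log\tfrac1\delta\big)^m,
\end{align}
where
\begin{align}\label{1.5}
\Psi(L)=\left\{\begin{array}{ll}\dfrac1L,&\alpha\neq\frac43,\\[3mm]
\dfrac{e^{a\sqrt{\log L}}}{L\sqrt{\log L}},&\alpha=\frac43,\end{array}\right.
\qquad a=\frac{\pi^2T}{18K},
\end{align}
and $K=0.7642\ldots$ is the Landau--Ramanujan constant. So no H\"older estimate survives, and there is exactly one exponent in $(0,2)$ at which the order of stability is worse and depends on $T$. With $n$ independent copies of $y(\cdot,T)$, the minimax error is of order $\Psi(\log n)^m$, see Theorem 5.3. On the other hand, (\ref{1.2}) allows $r$ to depend on time, and in this generality even uniqueness is lost. Theorem 6.1 gives smooth profiles arbitrarily close to $1$, each with a continuum of positive amplitudes that share one terminal law.

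Several of our tools are classical. The integer determinant in Section 3 is a device from the counting of lattice points on curves, see \cite{BP}. Blaschke products were used for quantitative M\"untz theorems by Newman \cite{Newman}. The multiplier in Lemma 5.2 is of Beurling--Malliavin type and is obtained by discretizing a measure, as in \cite{Glass,Koosis}. The iteration in Section 6 adapts the Lebeau--Robbiano strategy \cite{LR} to the covariance, which is quadratic in the profile.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(I)$, $\|\cdot\|$ for the operator norm, and $L^2_{\mathcal F}(0,T)$ for the square integrable progressively measurable real processes. The letters $c,C$ denote positive constants that may depend on $\alpha,T,r,\omega,m,M,h_0$. The notation $X\asymp Y$ means $cY\leq X\leq CY$.

Section 2 expresses the covariance as a Laplace transform, and Section 3 studies the points at which this transform is sampled. Sections 4 and 5 prove the two halves of (\ref{1.4}). Section 6 contains the counterexample. Two lemmas are proved in the Appendix.

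\section{Covariance of the terminal state}

In this section, we collect the spectral facts that we need. Put
\begin{align*}
\kappa=\frac{2-\alpha}2,\qquad\nu=\frac{|1-\alpha|}{2-\alpha},\qquad\theta=\frac\nu2-\frac14,
\end{align*}
and let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. With the boundary conditions in (\ref{1.1}), the operator $-(x^\alpha u_x)_x$ has the eigenvalues and the orthonormal eigenbasis
\begin{align}\label{2.1}
\lambda_j=\kappa^2z_j^2,\qquad\phi_j(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(z_j)|}x^{\frac{1-\alpha}2}J_\nu(z_jx^\kappa),
\end{align}
see \cite{Gueye} and \cite[Proposition 2.4]{CMV1}. McMahon's expansion \cite[(10.21.19)]{NIST} states, with $\beta=\pi(j+\theta)$, that
\begin{align*}
z_j=\beta-\frac{4\nu^2-1}{8\beta}-\frac{4(4\nu^2-1)(28\nu^2-31)}{3(8\beta)^3}+O(\beta^{-5}).
\end{align*}
Squaring gives, for a constant $b_0$,
\begin{align}\label{2.2}
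\frac{\lambda_j}{\kappa^2\pi^2}=(j+\theta)^2+b_0+\frac{b_1}{(j+\theta)^2}+O(j^{-4}),\qquad b_1=-\frac{(4\nu^2-1)(4\nu^2-7)}{48\pi^4}.
\end{align}
For $\alpha\in(0,2)$, we have $\nu=\frac12$ if and only if $\alpha=\frac43$. In that case $\lambda_j=\pi^2j^2/9$.

We use two further known results. Since $\inf_j(\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j})>0$, there exist $\sigma_j\in L^2(0,T)$ such that
\begin{align}\label{2.3}
\int_0^T\sigma_j(t)e^{-\lambda_kt}\dd t=\delta_{jk},\qquad\|\sigma_j\|_{L^2(0,T)}\leq Ce^{C\sqrt{\lambda_j}},\qquad j,k\geq1,
\end{align}
see \cite[(1.4)]{CMV2}, after reversing time. The spectral inequality of Buffe, Phung and Slimani \cite{BPS} states that, for each nonempty open $\omega'\subset I$, there is $C=C(\alpha,\omega')$ such that
\begin{align}\label{2.4}
\sum_{j\leq J}|c_j|^2\leq Ce^{C\sqrt{\lambda_J}}\int_{\omega'}\Big|\sum_{j\leq J}c_j\phi_j\Big|^2\dd x
\end{align}
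for all $J\geq 1$ and all real $c_j$.

Let $r\in L^\infty(0,T;L^2(I))$ be deterministic, $r_j(t)=\langle r(\cdot,t),\phi_j\rangle$, and $h\in L^2_{\mathcal F}(0,T)$. The mild solution of (\ref{1.1}) satisfies
\begin{align}\label{2.5}
\langle y(\cdot,T),\phi_j\rangle=e^{-\lambda_jT}\langle y_0,\phi_j\rangle+\int_0^Te^{-\lambda_j(T-t)}r_j(t)h(t)\dd B(t).
\end{align}
By the It\^o isometry, its covariance does not depend on $y_0$ and is given by
\begin{align}\label{2.6}
\langle\Cov_h\phi_j,\phi_k\rangle=\int_0^T\E|h(t)|^2\,r_j(t)r_k(t)e^{-(\lambda_j+\lambda_k)(T-t)}\dd t.
\end{align}
If $h$ is deterministic, then $y(\cdot,T)$ is Gaussian, with a mean that does not depend on $h$. We denote its law by $P_h$. Under (\ref{H}), formula (\ref{2.6}) gives
\begin{align}\label{2.7}
\langle(\Cov_{h_2}-\Cov_{h_1})\phi_j,\phi_k\rangle=r_jr_k\,G(\lambda_j+\lambda_k),
\end{align}
where
\begin{align}\label{2.8}
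g(t)=\E|h_2(T-t)|^2-\E|h_1(T-t)|^2,\qquad G(z)=\int_0^Tg(t)e^{-zt}\dd t.
\end{align}
The next lemma, proved in the Appendix, shows that all high modes are excited.

\begin{lem}
Let $\alpha\in(0,2)$ and let $r$ satisfy (\ref{H}). Then there exist $j_0$ and $c>0$ such that $|r_j|\geq c/j$ for all $j\geq j_0$.
\end{lem}

\section{Sums of two eigenvalues}

In this section, we study the set
\begin{align*}
\Lambda=\{\lambda_j+\lambda_k\ |\ j,k\geq1\},
\end{align*}
whose elements are counted without multiplicity. For $\alpha=\frac43$, coincidences among the sums make $\Lambda$ a set of density zero. The following theorem shows that this happens for no other exponent. No Diophantine condition on $\alpha$ is required.

\begin{thm}
Let $\alpha\in(0,2)$ and $\alpha\neq\frac43$. There exists $C=C(\alpha)$ such that, for every large integer $J$ and every interval of length $J^{-4}$, at most $C$ pairs $(j,k)$ with $J\leq j\leq k\leq2J$ have $\lambda_j+\lambda_k$ in that interval.
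\end{thm}

{\noindent\bf Proof.} Let $E$ be the set of these pairs, which we may assume nonempty. To each pair we attach
\begin{align*}
s=j+k+2\theta,\qquad q=(j+\theta)^2+(k+\theta)^2=j^2+k^2+2\theta s-2\theta^2.
\end{align*}
Then $s^2-q=2(j+\theta)(k+\theta)\asymp J^2$ and
\begin{align*}
(j+\theta)^{-2}+(k+\theta)^{-2}=w(s,q):=\frac{4q}{(s^2-q)^2}.
\end{align*}
By (\ref{2.2}),
\begin{align}\label{3.1}
q+b_1w(s,q)={\rm const}+O(J^{-4})\quad\hbox{on }E.
\end{align}
In particular $q=q_0+O(J^{-2})$ on $E$, where $q_0$ is the value at one fixed pair. If two pairs in $E$ have the same $s$, their values of $q$ differ by an integer, which must be zero. They then have the same $j+k$ and $j^2+k^2$, so they coincide. Hence the values of $s$ at different pairs differ by nonzero integers of modulus at most $2J$.

Suppose first that $b_1=0$. Since $\nu\neq\frac12$, this means $2\theta=(\sqrt7-1)/2$. For this quadratic irrational, $|p+2\theta n|\geq c/|n|$ for all integers $p$ and $n\neq0$. Two different pairs in $E$ would thus have values of $q$ at distance at least $c/J$, which is impossible. So $\#E=1$.

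Now let $b_1\neq0$, and suppose that $E$ contains three pairs with $s_1<s_2<s_3$. For a quantity $f$ with values $f_1,f_2,f_3$ at these pairs, put
\begin{align*}
D[f]=(s_3-s_2)f_1-(s_3-s_1)f_2+(s_2-s_1)f_3.
\end{align*}
This functional annihilates affine functions of $s$. Therefore $D[q]=D[j^2+k^2]$ is an integer. Also $D[q]=D[q-q_0]=O(J^{-1})$, and so $D[q]=0$. Since $\partial_qw=O(J^{-4})$, we have $w(s_i,q_i)=w(s_i,q_0)+O(J^{-6})$. Applying $D$ to (\ref{3.1}), we obtain
\begin{align}\label{3.2}
|D[w(s,q_0)]|\leq CJ^{-4}(s_3-s_1).
\end{align}
On the other hand, on $[s_1,s_3]$ we have
\begin{align*}
\partial_s^2w(s,q_0)=\frac{16q_0(5s^2+q_0)}{(s^2-q_0)^4}\geq cJ^{-4}.
\end{align*}
The mean value theorem for divided differences gives
\begin{align*}
D[w(s,q_0)]\geq cJ^{-4}(s_2-s_1)(s_3-s_2)(s_3-s_1).
\end{align*}
Together with (\ref{3.2}), this yields $(s_2-s_1)(s_3-s_2)\leq C$. Both factors are positive integers, so $s_3-s_1\leq C+1$. Taking for $s_1$ and $s_3$ the extreme values of $s$ on $E$, we conclude that $\#E\leq C+2$. \hfill$\Box$

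\vspace{2mm}
To treat all exponents together, we define for $N\geq3$
\begin{align*}
\begin{array}{lll}
\epsilon(N)=1,&\rho(N)=N,&\hbox{if }\alpha\neq\frac43,\\[1mm]
\epsilon(N)=(\log N)^{-1/2},\quad&\rho(N)=Ne^{-a\sqrt{\log N}},\quad&\hbox{if }\alpha=\frac43.
\end{array}
\end{align*}
It will turn out that the values of $G$ on $\Lambda\cap(0,N]$ control the time frequencies of $g$ up to order $\rho(N)$, and no further. For each fixed $c>0$, we have $\epsilon(c\rho(N))\sim\epsilon(N)$ as $N\to\infty$. Moreover,
\begin{align}\label{3.3}
N=\frac{cL}{\epsilon(L)}\quad\Longrightarrow\quad N\epsilon(N)\sim cL,\quad\rho(N)\sim\frac c{\Psi(L)}\qquad(L\to\infty),
\end{align}
because $\sqrt{\log N}-\sqrt{\log L}\to0$.

\begin{lem}
Let $\alpha\in(0,2)$ and $j_0\geq1$. There exists $\Sigma\subset\{\lambda_j+\lambda_k\ |\ j,k\geq j_0\}$ such that the following statements hold for all large $R$ and $N$.

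{\rm(i)} There is a constant $C_0$ such that
\begin{align*}
\#\big(\Lambda\cap(0,R]\big)+\sum_{\mu\in\Lambda,\,\mu\leq R}\log\frac R\mu+\sum_{\mu\in\Lambda,\,\mu>R}\frac{R^2}{\mu^2}\leq C_0R\epsilon(R).
\end{align*}

{\rm(ii)} For every $\mu\in\Sigma\cap(0,N]$,
\begin{align*}
\sum_{\mu'\in\Sigma\cap(0,N],\ \mu'\neq\mu}\log\frac{2N}{|\mu-\mu'|}\leq CN\epsilon(N).
\end{align*}

{\rm(iii)} For every $A>0$ there is $\eta\in(0,1)$ such that, for $N\geq N(A)$,
\begin{align*}
\sum_{\mu\in\Sigma,\ \eta\rho(N)<\mu\leq N}\frac2\mu\geq T+A\epsilon(N).
\end{align*}

{\rm(iv)} There is a constant $\eta'\geq1$ such that
\begin{align*}
\sum_{\mu\in\Lambda,\ \eta'\rho(N)<\mu\leq N}\frac2\mu\leq T-T\epsilon(N).
\end{align*}
\end{lem}

{\noindent\bf Proof.} By partial summation, (i) follows from the bound $\#(\Lambda\cap(0,R])\leq CR\epsilon(R)$. The sum in (ii) equals
\begin{align}\label{3.4}
\int_0^{2N}\frac{n_\mu(t)}t\dd t,\qquad n_\mu(t)=\#\{\mu'\in\Sigma\cap(0,N]\ |\ 0<|\mu-\mu'|\leq t\}.
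\end{align}

{\em Case 1. $\alpha\neq\frac43$.}

Statement (i) follows from $\lambda_j\asymp j^2$. Statement (iv) holds with $\eta'=1$, since the sum is empty. For all large powers $J$ of $4$, Theorem 3.1 allows us to select at least $cJ^2$ of the sums with $J\leq j\leq k\leq2J$, at mutual distances at least $J^{-4}$. Let $\Sigma$ be the union of these blocks. They lie in the intervals $[2\lambda_J,2\lambda_{2J}]$, whose mutual distances exceed $1$. Each block contributes at least $c$ to $\sum1/\mu$. Thus the sum in (iii) is at least $c\log(1/\eta)-C$, which proves (iii).

By the separation, $n_\mu(t)=0$ for $t<cN^{-2}$. By (\ref{2.2}), for $t\leq2N$ the sums counted by $n_\mu(t)$ come from lattice points in an annulus, or a disc, of area $O(t+1)$ and outer radius $O(\sqrt N)$. Comparing with the area of the unit squares centered at these points gives $n_\mu(t)\leq C(t+\sqrt N)$. Hence (\ref{3.4}) is at most $CN+C\sqrt N\log N$, which proves (ii).

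{\em Case 2. $\alpha=\frac43$.}

Let $\Sigma=\{\lambda_j+\lambda_k\ |\ j,k\geq j_0\}$. By Landau's theorem with remainder \cite{Landau,Shanks}, the number of positive integers up to $X$ that are sums of two squares is $KX(\log X)^{-1/2}+O(X(\log X)^{-3/2})$. Excluding the representations with $\min(j,k)<j_0$ removes $O(\sqrt X)$ integers. Therefore the counting functions of both $\Lambda$ and $\Sigma$ are
\begin{align}\label{3.5}
d\,R\,\epsilon(R)+O\big(R\,\epsilon(R)^3\big),\qquad d=\frac{9K}{\pi^2}=\frac T{2a}.
\end{align}
This proves (i).

Write $\epsilon=\epsilon(N)$. Since $\Sigma\subset\frac{\pi^2}9\mathbb Z$, we have $n_\mu(t)\leq Ct$. The derivative of $R\epsilon(R)$ is $O(\epsilon)$ on $[\sqrt N,N]$, and only $O(\sqrt N)$ points of $\Sigma$ lie below $\sqrt N$. So (\ref{3.5}) also gives $n_\mu(t)\leq Ct\epsilon+CN\epsilon^3$. We use the first bound in (\ref{3.4}) for $t\leq N\epsilon$ and the second for $t>N\epsilon$. The result is $CN\epsilon+CN\epsilon^3\log(2/\epsilon)$, which proves (ii).

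For either set, (\ref{3.5}) and partial summation give
\begin{align*}
\sum_{R<\mu\leq N}\frac2\mu=4d\big(\sqrt{\log N}-\sqrt{\log R}\big)+O(\epsilon(R)),\qquad R\leq N.
\end{align*}
If $R=\eta\rho(N)$ with fixed $\eta>0$, then
\begin{align*}
\sqrt{\log R}=\sqrt{\log N}-\frac a2+\Big(\frac{\log\eta}2-\frac{a^2}8+o(1)\Big)\epsilon.
\end{align*}
So for $N\geq N(\eta)$ the sum equals $T-2d\epsilon\log\eta+O(\epsilon)$, with an implied constant independent of $\eta$. A small $\eta$ gives (iii), and a large one gives (iv). \hfill$\Box$

\section{Uniqueness and stability for inverse problem}

In this section, we apply Lemma 3.2 to prove uniqueness and the upper bound in (\ref{1.4}).

\begin{thm}
Let $\alpha\in(0,2)$ and let $r$ satisfy (\ref{H}).

{\rm(i)} If $h_1,h_2\in L^2_{\mathcal F}(0,T)$ and $\Cov_{h_1}=\Cov_{h_2}$, then $\E|h_1(t)|^2=\E|h_2(t)|^2$ for a.e. $t\in(0,T)$.

{\rm(ii)} There exist $C,\delta_0>0$ such that
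\begin{align}\label{4.1}
\|h_1-h_2\|_{L^2(0,T)}\leq C\,\Psi\big(\log\tfrac1\delta\big)^m
\end{align}
for all $\delta\in(0,\delta_0)$ and all $h_1,h_2\in\A$ with $\|\Cov_{h_1}-\Cov_{h_2}\|\leq\delta$.
\end{thm}

{\noindent\bf Proof.} Let $g,G$ be given by (\ref{2.8}), $j_0$ by Lemma 2.1 and $\Sigma$ by Lemma 3.2. The entire function $G$ is bounded by $\|g\|_{L^1}$ on the right half-plane. In case (i), it vanishes on $\Sigma$ by (\ref{2.7}). Lemma 3.2(iii) implies $\sum_{\mu\in\Sigma}1/\mu=\infty$, so these zeros violate the Blaschke condition. Hence $G=0$ and $g=0$.

In case (ii), we have $\|g\|_{H^m(0,T)}\leq C$. By (\ref{2.7}) and Lemma 2.1,
\begin{align}\label{4.2}
|G(\mu)|\leq C\mu\delta,\qquad\mu\in\Sigma.
\end{align}
Take $\eta$ from Lemma 3.2(iii) with $A=6C_0+1$. For large $N$, set
\begin{align*}
L=\log\frac1\delta,\qquad\epsilon=\epsilon(N),\qquad R=\frac\eta2\rho(N),\qquad E=\Sigma\cap(2R,N].
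\end{align*}
We proceed in three steps.

{\em Step 1. An estimate on the line ${\rm Re}\,z=R$.}

Let $b(z)=\prod_{\mu\in E}\frac{z-\mu}{z+\mu}$, and let $c_\mu=G(\mu)/b'(\mu)$ be the residue of $G/b$ at $\mu\in E$. We have
\begin{align*}
\frac1{|b'(\mu)|}=2\mu\prod_{\mu'\in E,\ \mu'\neq\mu}\frac{\mu+\mu'}{|\mu-\mu'|}.
\end{align*}
By (\ref{4.2}) and Lemma 3.2(i), (ii), it follows that $\sum_{\mu\in E}|c_\mu|\leq\delta e^{C_1N\epsilon}$ for a constant $C_1$. We now fix $N=L/(2C_1\epsilon(L))$. For small $\delta$, (\ref{3.3}) gives
\begin{align}\label{4.3}
\sum_{\mu\in E}|c_\mu|\leq1,\qquad R\asymp\frac1{\Psi(L)}.
\end{align}
The function $G(z)/b(z)-\sum_{\mu\in E}c_\mu/(z-\mu)$ is holomorphic and bounded on the closed right half-plane. On the imaginary axis $|b|=1$, so its modulus there is at most $\|g\|_{L^1}+1$. By the Phragm\'en--Lindel\"of principle, this bound holds on the half-plane. On the line ${\rm Re}\,z=R$ we have $|z-\mu|\geq R\geq1$, and hence
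\begin{align}\label{4.4}
|G(z)|\leq C|b(z)|,\qquad{\rm Re}\,z=R.
\end{align}

{\em Step 2. An estimate of the low frequencies.}

Since $g$ is supported in $[0,T]$, the function
\begin{align*}
H(z)=e^{Tz}G(z)\prod_{\mu\in E}\frac{z-\mu-2R}{z-\mu}
\end{align*}
is holomorphic and bounded on ${\rm Re}\,z\leq R$. On the boundary line $|z-\mu-2R|=|z+\mu|$. Thus (\ref{4.4}) gives $|H|\leq Ce^{TR}$ on that line, and therefore on the half-plane. For real $|\xi|\leq R$ and $\mu\in E$,
\begin{align*}
\log\frac{|i\xi-\mu-2R|}{|i\xi-\mu|}\geq\log\Big(1+\frac{2R}\mu\Big)-\frac12\log\Big(1+\frac{R^2}{\mu^2}\Big)\geq\frac{2R}\mu-\frac{3R^2}{\mu^2}.
\end{align*}
We sum over $E$, using Lemma 3.2(i), (iii) and $\epsilon(R)\leq2\epsilon$. This yields
\begin{align}\label{4.5}
|G(i\xi)|\leq C\exp\big(TR-R(T+A\epsilon)+6C_0R\epsilon\big)=Ce^{-\epsilon R},\qquad|\xi|\leq R.
\end{align}

{\em Step 3. Conclusion.}

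Let $\tilde g$ be a real extension of $g$ with $\|\tilde g\|_{H^m(\mathbb R)}\leq C$. We apply Parseval's identity to $\tilde g$ and the extension of $g$ by zero, and split the frequency integral at $|\xi|=R$. By (\ref{4.5}),
\begin{align*}
\|g\|^2_{L^2(0,T)}=\int_0^Tg\tilde g\,\dd t\leq C\sqrt R\,e^{-\epsilon R}+CR^{-m}\|g\|_{L^2(0,T)}.
\end{align*}
Since $\epsilon R/\log R\to\infty$, we get $\|g\|_{L^2(0,T)}\leq CR^{-m}$. Finally, $2h_0|h_1-h_2|(t)\leq|g(T-t)|$, so (\ref{4.1}) follows from (\ref{4.3}). \hfill$\Box$

\section{Lower bounds for inverse problem}

In this section, we show that (\ref{4.1}) cannot be improved, even when the two laws are close in the total variation distance $d_{\rm TV}(P,P')=\sup_S|P(S)-P'(S)|$. The initial state $y_0$ is fixed and known.

\subsection{Optimality of the stability estimate}

\begin{thm}
Let $\alpha\in(0,2)$ and let $r$ satisfy (\ref{H}). There exist $c,\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$, some $h_1,h_2\in\A$ satisfy
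\begin{align*}
\|\Cov_{h_1}-\Cov_{h_2}\|\leq\delta,\qquad d_{\rm TV}(P_{h_1},P_{h_2})\leq\delta,\qquad\|h_1-h_2\|_{L^2(0,T)}\geq c\,\Psi\big(\log\tfrac1\delta\big)^m.
\end{align*}
\end{thm}

We need a multiplier lemma, whose proof is in the Appendix. The precise value of the type matters, since it is what makes the constant $a$ the same in the upper and lower bounds.

\begin{lem}
Let $E\subset(0,\infty)$ be finite and $S=\sum_{\mu\in E}1/\mu$. There exists an entire function $F$ of exponential type at most $S$, real on the real axis, such that
\begin{align*}
F(0)=1,\qquad F=0\ \hbox{on }E,\qquad|F(i\xi)|\leq e^S(1+|\xi|)\quad(\xi\in\mathbb R).
\end{align*}
\end{lem}

{\noindent\bf Proof of Theorem 5.1.} With $\eta'$ from Lemma 3.2(iv), set
\begin{align*}
L=\log\frac1\delta,\quad N=\frac{16L}{T\epsilon(L)},\quad\epsilon=\epsilon(N),\quad\tau=\frac{T\epsilon}4,\quad R=\eta'\rho(N).
\end{align*}
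By (\ref{3.3}), $\tau N/2\sim2L$ and $R\asymp1/\Psi(L)$. All estimates below are for small $\delta$.

{\em Step 1. A function whose Laplace transform vanishes on $\Lambda\cap(0,N]$.}

Let $F$ be given by Lemma 5.2 for $E=\Lambda\cap(R,N]$. By Lemma 3.2(iv), $S\leq T/2-2\tau$. Put $F_0(z)=\prod_{\mu\in\Lambda,\,\mu\leq R}(1-z/\mu)$. For $\mu\leq R$ we have $|1-i\xi/\mu|\leq(R/\mu)(1+|\xi|/R)$. Hence Lemma 3.2(i) provides an integer $p\asymp\epsilon R$ such that
\begin{align*}
|F_0(i\xi)F(i\xi)|\leq(|\xi|/R)^p,\qquad|\xi|\geq2R.
\end{align*}
Define
\begin{align*}
G_0(z)=e^{-Tz/2}F_0(z)F(z)\left(\frac{\sinh(\tau z/(2p))}{\tau z/(2p)}\right)^{2p}.
\end{align*}
Since $2p/\tau\leq CR$, there is a constant $C_2\geq1$ such that
\begin{align}\label{5.1}
|G_0(i\xi)|\leq(C_2R/|\xi|)^p,\qquad|\xi|\geq2R.
\end{align}
The exponential type of $e^{Tz/2}G_0(z)$ is at most $S+\tau\leq T/2-\tau$. By the Paley--Wiener theorem, $G_0$ is the Laplace transform of a real function $g_0\in L^2(\mathbb R)$ supported in $[\tau,T-\tau]$. From $G_0(0)=1$ we get $\|g_0\|_{L^2}\geq T^{-1/2}$. Since $p/\log R\to\infty$, (\ref{5.1}) gives
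\begin{align*}
\int_{|\xi|\geq2C_2R}(1+|\xi|)^{2m}|G_0(i\xi)|^2\dd\xi\leq CR^{2m+1}4^{-p}\leq1.
\end{align*}
Plancherel's theorem now yields $\|g_0\|_{H^m}\leq CR^m\|g_0\|_{L^2}$.

{\em Step 2. The two amplitudes and their covariances.}

Fix $h_*\in(h_0,M/\sqrt T)$ and put
\begin{align*}
g=\frac{c_0\,g_0}{\|g_0\|_{H^m}},\qquad h_1(t)=h_*,\qquad h_2(t)=\sqrt{h_*^2+g(T-t)}.
\end{align*}
The space $H^m(0,T)$ is an algebra embedded in $C([0,T])$. So for a small $c_0>0$, independent of $\delta$, both amplitudes belong to $\A$, and
\begin{align*}
\|h_1-h_2\|_{L^2}\geq c\|g\|_{L^2}\geq cR^{-m}\geq c\Psi(L)^m.
\end{align*}
The Laplace transform $G$ of $g$ satisfies
\begin{align}\label{5.2}
G=0\ \hbox{on }\Lambda\cap(0,N],\qquad|G(\mu)|\leq Ce^{-\tau\mu}\quad(\mu>0).
\end{align}
By (\ref{2.7}), even the Hilbert--Schmidt norm of $\Cov_{h_1}-\Cov_{h_2}$ is at most $C\|r\|_{L^2}^2e^{-\tau N}\leq\delta$.

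{\em Step 3. The total variation distance.}

By (\ref{2.5}), $y(\cdot,T)$ is a fixed measurable function of the sequence
\begin{align*}
X_j=\int_0^Te^{-\lambda_j(T-t)}h(t)\dd B(t),\qquad j\geq1.
\end{align*}
It therefore suffices to bound the distance between the two laws of $(X_1,\dots,X_J)$, uniformly in $J$. Let $f_l=\sum_{j\leq J}c_{lj}e^{-\lambda_jt}$, $1\leq l\leq J$, be real and orthonormal in $L^2(0,T)$. After the corresponding change of basis, the two laws are centered Gaussian with covariance matrices $h_*^2{\rm Id}$ and $h_*^2{\rm Id}+\Gamma$, where
\begin{align*}
\Gamma_{ll'}=\int_0^Tgf_lf_{l'}\dd t=\sum_{j,k\leq J}G(\lambda_j+\lambda_k)c_{lj}c_{l'k}.
\end{align*}
By (\ref{2.3}), $c_{lj}=\int_0^Tf_l\sigma_j\dd t$. Bessel's inequality gives $\sum_lc_{lj}^2\leq\|\sigma_j\|_{L^2}^2$. Using (\ref{5.2}) and $\tau\sqrt N\to\infty$, we obtain
\begin{align*}
\|\Gamma\|_{\rm HS}&\leq C\sum_{\lambda_j+\lambda_k>N}e^{-\tau(\lambda_j+\lambda_k)+C\sqrt{\lambda_j+\lambda_k}}\\
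&\leq Ce^{-\tau N/2}\sum_{j,k\geq1}e^{-\sqrt{\lambda_j+\lambda_k}}\leq Ce^{-\tau N/2}.
\end{align*}
In particular, the eigenvalues $\gamma_l$ of $h_*^{-2}\Gamma$ lie in $[-\frac12,\frac12]$. The relative entropy of the second Gaussian law with respect to the first is
\begin{align*}
\frac12\sum_l\big(\gamma_l-\log(1+\gamma_l)\big)\leq\frac12\sum_l\gamma_l^2.
\end{align*}
By Pinsker's inequality, their total variation distance is at most $Ce^{-\tau N/2}\leq\delta$. \hfill$\Box$

\subsection{Recovery from independent samples}

\begin{thm}
Let $\alpha\in(0,2)$ and let $r$ satisfy (\ref{H}). Then, as $n\to\infty$,
\begin{align*}
\inf_{\tilde h}\sup_{h\in\A}\E\|\tilde h-h\|_{L^2(0,T)}\asymp\Psi(\log n)^m,
\end{align*}
where $\tilde h$ ranges over all estimators based on $n$ independent samples from $P_h$.
\end{thm}

{\noindent\bf Proof.} Notice that $\Psi(L')\asymp\Psi(L)$ when $L'\asymp L\to\infty$. For the lower bound we use Le Cam's two-point argument. Take $h_1,h_2$ from Theorem 5.1 with $\delta=1/(2n)$. The two product laws are at distance at most $\frac12$, so their minimum has mass at least $\frac12$. Integrating the triangle inequality against this minimum shows that the risks at $h_1$ and $h_2$ have sum at least $\frac12\|h_1-h_2\|_{L^2}$.

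For the upper bound, let $\widetilde\Cov$ be the empirical covariance about the known mean. The Gaussian fourth moments are bounded on $\A$, so $\E\|\widetilde\Cov-\Cov_h\|_{\rm HS}^2\leq C/n$. Fix a sequence that is dense in $\A$ for the $L^2$ norm. Let $\tilde h$ be its first element that minimizes $\|\Cov_{\tilde h}-\widetilde\Cov\|$ over $\A$ up to an error $n^{-1/4}$. By Chebyshev's inequality, $\|\Cov_{\tilde h}-\Cov_h\|\leq3n^{-1/4}$ outside an event of probability at most $Cn^{-1/2}$. Since $\A$ is bounded, Theorem 4.1 bounds the risk by $C\Psi(\log n)^m+Cn^{-1/2}\leq C\Psi(\log n)^m$. \hfill$\Box$

\section{Non-uniqueness for time-dependent profiles}

In this section, we show that Theorem 4.1(i) can be destroyed by a small smooth perturbation of the profile, supported away from both endpoints.

\begin{thm}
Let $\alpha\in(0,2)$, let $r^*$ satisfy (\ref{H}), and let $\omega\Subset I$ be a nonempty open interval. For every integer $\ell_0\geq0$ and every $\varepsilon>0$, there exist deterministic functions $v\in C^\infty(\overline{Q_T})$ and $q\in C^\infty([0,T])$ with
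\begin{align*}
{\rm supp}\,v\subset\omega\times[0,T],\qquad\|v\|_{C^{\ell_0}}\leq\varepsilon,\qquad q\not\equiv0,\qquad|q|\leq\tfrac12,
\end{align*}
such that the following holds. For the profile $r=r^*+v$ and each $y_0\in L^2(I)$, all amplitudes $h=\sqrt{1+sq}$, $-1\leq s\leq1$, give the same law of $y(\cdot,T)$.
\end{thm}

{\noindent\bf Remark 6.1.} With $r^*=1$ and $\varepsilon<1$, the profile is smooth and satisfies all the hypotheses under which (\ref{1.2}) is stated in \cite{WCW}. We do not decide whether uniqueness holds for nonvanishing profiles that are analytic in time.

\vspace{2mm}
{\noindent\bf Proof of Theorem 6.1.} The proof has four steps.

{\em Step 1. Reduction.}

By (\ref{2.1}), no $\phi_j$ vanishes identically on $\omega$. So there is $\psi\in C_0^\infty(\omega)$ with $\langle\psi,\phi_j\rangle\neq0$ for all $j<j_0$, where $j_0$ is given by Lemma 2.1 for $r^*$. Integration by parts gives $\langle\psi,\phi_j\rangle=O(j^{-2})$. After adding an arbitrarily small multiple of $\psi$ to $r^*$, we may therefore assume that
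\begin{align}\label{6.1}
r_j:=\langle r^*,\phi_j\rangle\quad\hbox{satisfies}\quad|r_j|\geq c/j\quad\hbox{for all }j\geq1.
\end{align}
We look for $v(x,t)=V(x,T-t)$ and $q(t)=g(T-t)$. The terminal states are Gaussian with a common mean. By (\ref{2.6}), it suffices to arrange that
\begin{align}\label{6.2}
\int_0^Tgf_jf_k\,\dd t=0\quad(j,k\geq1),\qquad f_j(t):=e^{-\lambda_jt}\big(r_j+\langle V(\cdot,t),\phi_j\rangle\big).
\end{align}

Let $J_0$ be a large power of $16$, and let $J$ run through $J_0,16J_0,16^2J_0,\dots$. Put
\begin{align*}
t_J=J^{-1/2},\qquad I_J=(t_J,t_J+2/J).
\end{align*}
We take $J_0$ so large that $4t_{J_0}<T$. The intervals $I_J$ are disjoint and contained in $(0,T)$. We shall take $g=\sum_Jg_J$ and $V=\sum_JV_J$, with $g_J\in C_0^\infty(I_J)$ and $V_J\in C_0^\infty(\omega\times I_J)$ chosen successively so that
\begin{align}\label{6.3}
|g_J|\leq\tfrac12,\qquad|V_J|\leq1,\qquad\int_{t_J}^Tgf_jf_k\,\dd t=0\quad(j,k\leq J).
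\end{align}
All constants below are independent of $J$ and $J_0$. Those denoted by $C_\ell$ may depend on the order $\ell$ of differentiation.

{\em Step 2. The functions $g_J$.}

Fix $\chi\in C_0^\infty(0,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[\frac13,\frac23]$. Fix also $\zeta\in C_0^\infty(\frac13,\frac23)$ with $\zeta\geq0$ and $\int\zeta=1$. We choose both in the Gevrey class of order two, so that $|\chi^{(k)}|+|\zeta^{(k)}|\leq C^{k+1}(k!)^2$. With the integer $n=J^{5/4}$ and $\gamma_J=e^{-J^{4/3}}$, put
\begin{align*}
\beta_J(s)=\frac{\dd^n}{\dd s^n}\Big(\chi(s)\frac{s^n}{n!}\Big),\qquad g_J(t_J+u)=\gamma_J\big[\beta_J(Ju)-\beta_J(Ju-1)\big].
\end{align*}
Since $\beta_J=1$ on $[\frac13,\frac23]$, we have
\begin{align}\label{6.4}
g_J(t_J+u)=\gamma_J,\qquad g_J(t_J+u+1/J)=-\gamma_J,\qquad\frac1{3J}\leq u\leq\frac2{3J}.
\end{align}
Leibniz' formula gives
\begin{align}\label{6.5}
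\|g_J\|_{C^\ell}\leq\exp\big(C_\ell J^{5/4}\log J-J^{4/3}\big).
\end{align}
Let $G_J$ be the Laplace transform of $g_J$. If $0<\mu\leq2\lambda_J$, then $\mu/J\leq CJ=o(n)$. Integrating by parts $n$ times, we find for large $J$ that
\begin{align}\label{6.6}
e^{\mu t_J}|G_J(\mu)|\leq\gamma_J\frac{(\mu/J)^n}{n!}\leq\gamma_Je^{-J^{5/4}},\qquad0<\mu\leq2\lambda_J.
\end{align}

{\em Step 3. Finite biorthogonal families.}

For $k\leq J$, define
\begin{align*}
e_k(u)=\Big(\int\zeta(Js)e^{-\lambda_ks}\dd s\Big)^{-1}\prod_{p\leq J,\ p\neq k}\frac{\partial_u-\lambda_p}{\lambda_k-\lambda_p}\ \zeta(Ju).
\end{align*}
The normalizing integral is at least $e^{-CJ}$. Moreover $\lambda_p\leq CJ^2$ and $|\lambda_k-\lambda_p|\geq c$. Thus $e_k\in C_0^\infty(\frac1{3J},\frac2{3J})$ satisfies
\begin{align}\label{6.7}
\int e_k(u)e^{-\lambda_pu}\dd u=\delta_{kp}\quad(p\leq J),\qquad\|e_k\|_{C^\ell}\leq e^{C_\ell J\log J}.
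\end{align}

Next, fix a nonzero function $\varrho\in C_0^\infty(\omega)$ with $\varrho\geq0$. By (\ref{2.4}), the matrix $(\langle\varrho\phi_j,\phi_p\rangle)_{j,p\leq J}$ has an inverse $(\pi_{jp})$ of norm at most $e^{CJ}$. By interior elliptic regularity, $\|\phi_p\|_{C^\ell(\overline\omega)}$ grows at most polynomially in $p$. Hence the functions $\psi_j=\varrho\sum_{p\leq J}\pi_{jp}\phi_p$, $j\leq J$, satisfy
\begin{align}\label{6.8}
\langle\psi_j,\phi_p\rangle=\delta_{jp}\quad(p\leq J),\qquad\|\psi_j\|_{C^\ell}\leq e^{C_\ell J}.
\end{align}

{\em Step 4. The induction.}

Suppose that the stages before $J$ have been constructed and satisfy (\ref{6.3}). For $j,k\leq J$, write $\mu_{jk}=\lambda_j+\lambda_k$ and
\begin{align*}
a_{jk}=\int_{4t_J}^Tgf_jf_k\,\dd t.
\end{align*}
Since $4t_J=t_{J/16}$, this is the contribution of the earlier stages. It is zero if $J=J_0$. It is also zero if $j,k\leq J/16$, by (\ref{6.3}). In the remaining cases $\mu_{jk}\geq cJ^2$, and the bounds in (\ref{6.3}) give $|a_{jk}|\leq Ce^{-4\mu_{jk}t_J}$. Consequently,
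\begin{align}\label{6.9}
e^{\mu_{jk}t_J}|a_{jk}|\leq Ce^{-cJ^{3/2}},\qquad j,k\leq J.
\end{align}

Put $\tilde r_k=r_k(1+e^{-\lambda_k/J})$ and define
\begin{align*}
&d_{jk}=-\frac{e^{\mu_{jk}t_J}\big(a_{jk}+r_jr_kG_J(\mu_{jk})\big)}{2\gamma_J\tilde r_k},\qquad w_j=\sum_{k\leq J}d_{jk}e_k,\\
&V_J(x,t_J+u)=\sum_{j\leq J}\psi_j(x)e^{\lambda_ju}\big[w_j(u)-w_j(u-1/J)\big].
\end{align*}
By (\ref{6.8}), for $j\leq J$ and $0<u<2/J$,
\begin{align*}
f_j(t_J+u)=e^{-\lambda_jt_J}\big[r_je^{-\lambda_ju}+w_j(u)-w_j(u-1/J)\big].
\end{align*}
We insert this into $\int_{I_J}g_Jf_jf_k\dd t$. The shifted and unshifted functions have disjoint supports. By (\ref{6.4}), the terms that are quadratic in $w$ add up to
\begin{align*}
e^{-\mu_{jk}t_J}\Big(\gamma_J\int w_jw_k\,\dd u-\gamma_J\int w_jw_k\,\dd u\Big)=0.
\end{align*}
The linear terms are computed from (\ref{6.4}) and (\ref{6.7}). Since $a_{jk}=a_{kj}$, we obtain
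\begin{align*}
\int_{I_J}g_Jf_jf_k\,\dd t=r_jr_kG_J(\mu_{jk})+\gamma_Je^{-\mu_{jk}t_J}\big(\tilde r_kd_{jk}+\tilde r_jd_{kj}\big)=-a_{jk}.
\end{align*}
This is the identity required in (\ref{6.3}).

By (\ref{6.1}), (\ref{6.6}) and (\ref{6.9}),
\begin{align*}
|d_{jk}|\leq CJ\big(e^{J^{4/3}-cJ^{3/2}}+e^{-J^{5/4}}\big)\leq CJe^{-J^{5/4}}.
\end{align*}
Also $e^{\lambda_ju}\leq e^{CJ}$ for $j\leq J$ and $0<u<2/J$. Together with (\ref{6.7}) and (\ref{6.8}), this gives
\begin{align}\label{6.10}
\|V_J\|_{C^\ell}\leq\exp\big(C_\ell J\log J-J^{5/4}\big).
\end{align}
For large $J_0$, estimates (\ref{6.5}) and (\ref{6.10}) imply the two bounds in (\ref{6.3}), which closes the induction.

The same estimates show that $\sum g_J$ and $\sum V_J$ converge in every $C^\ell$, and that $\|V\|_{C^{\ell_0}}\to0$ as $J_0\to\infty$. The support of $V$ lies in ${\rm supp}\,\varrho\times[0,T]$, and $g\not\equiv0$ by (\ref{6.4}). Letting $J\to\infty$ in (\ref{6.3}) with $j,k$ fixed gives (\ref{6.2}). \hfill$\Box$

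\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

It remains to establish Lemmas 2.1 and 5.2.

\vspace{2mm}
{\noindent\bf Proof of Lemma 2.1.} Put $w(u)=\sqrt u\,J_\nu(u)$ and $f(s)=s^{\alpha/(4\kappa)}r(s^{1/\kappa})$. Since $\alpha>0$, we have $f\in W^{1,1}(0,1)$ and $f(0)=0$. By (\ref{2.1}), the substitution $s=x^\kappa$ gives
\begin{align}\label{A.1}
r_j=\frac{\sqrt{2/\kappa}}{\sqrt{z_j}\,|J_\nu'(z_j)|}\int_0^1f(s)w(z_js)\dd s.
\end{align}
Let $\vartheta=\frac{\nu\pi}2+\frac\pi4$. The large argument expansions in \cite[\S10.17]{NIST} give $\sqrt{z_j}\,|J_\nu'(z_j)|\to\sqrt{2/\pi}$ and
\begin{align*}
w(u)=\sqrt{\frac2\pi}\Big(\cos(u-\vartheta)-\frac{4\nu^2-1}{8u}\sin(u-\vartheta)\Big)+O(u^{-2}).
\end{align*}
Thus $w$ has a bounded primitive $W$ on $[0,\infty)$ with $W(u)=\sqrt{2/\pi}\sin(u-\vartheta)+o(1)$ as $u\to\infty$. Since $w(z_j)=0$, we have $|W(z_j)|\to\sqrt{2/\pi}$. Integration by parts yields
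\begin{align*}
z_j\int_0^1f(s)w(z_js)\dd s=r(1)W(z_j)-\int_0^1f'(s)W(z_js)\dd s.
\end{align*}
The last integral tends to zero, by the Riemann--Lebesgue lemma and dominated convergence. Hence (\ref{A.1}) gives $z_j|r_j|\to\sqrt{2/\kappa}\,|r(1)|>0$. Since $z_j\sim\pi j$, the lemma follows. \hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Lemma 5.2.} If $E$ is empty, take $F=1$. Otherwise, the function
\begin{align*}
\varphi(t)=\frac1\pi\sum_{\mu\in E}\Big(\frac t\mu-\arctan\frac t\mu\Big),\qquad t\geq0,
\end{align*}
increases strictly from $0$ to $\infty$, and $0\leq\varphi'\leq S/\pi$. Define $t_k$ by $\varphi(t_k)=k$ for $k\geq0$. Then $t_k\geq\pi k/S$. Put
\begin{align*}
F(z)=\prod_{\mu\in E}\Big(1-\frac z\mu\Big)\prod_{k\geq1}\Big(1+\frac{z^2}{t_k^2}\Big).
\end{align*}
The infinite product has modulus at most $\sinh(S|z|)/(S|z|)$, so the type of $F$ is at most $S$. Only the bound on the imaginary axis needs proof. We may assume that $t_p<\xi<t_{p+1}$ for some $p\geq0$.

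Let $U(t)=\log|1-\xi^2/t^2|$. Direct integration and the Poisson formula give, respectively,
\begin{align*}
\int_0^\infty U(t)\dd t=0,\qquad\frac1\pi\int_0^\infty U(t)\frac{\mu\,\dd t}{\mu^2+t^2}=\log\Big|1-\frac{i\xi}\mu\Big|.
\end{align*}
Therefore
\begin{align}\label{A.2}
\log|F(i\xi)|=\sum_{k\geq1}U(t_k)-\int_0^\infty U\dd\varphi.
\end{align}
The function $U$ decreases on $(0,\xi)$ and increases on $(\xi,\infty)$. Each interval $(t_k,t_{k+1})$ has mass one for $\dd\varphi$. Hence
\begin{align*}
U(t_k)\leq\int_{t_{k-1}}^{t_k}U\dd\varphi\quad(1\leq k\leq p),\qquad U(t_k)\leq\int_{t_k}^{t_{k+1}}U\dd\varphi\quad(k>p).
\end{align*}
So the right-hand side of (\ref{A.2}) is at most $-\int_{t_p}^{t_{p+1}}U\dd\varphi$. Finally,
\begin{align*}
-U(t)\leq\log\frac t{|t-\xi|}\leq\log(1+\xi)+\log^+\frac1{|t-\xi|}.
\end{align*}
Since $\varphi'\leq S/\pi$, we conclude that $\log|F(i\xi)|\leq\log(1+\xi)+2S/\pi$. \hfill$\Box$

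\noindent{\small Where an arXiv number is given, theorem and equation numbers refer to the arXiv version.}

\end{document}
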